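# Sparse Quadratic Discriminant Analysis with Limited Memory for Ultra-High Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A quadratic classifier has to locate the few covariances that matter among $p$ variables. We determine the statistical cost of doing so when the training sample is read once and only $m$ bits per variable can be kept. The two classes are normal with bounded means and spectra. At most $k$ variables differ between the classes or are correlated with another variable, and each covariance matrix has at most $s$ nonzero off-diagonal elements, $k\le s\le k^2$. Put $\ell=\log(k\log p)$ and assume that $s$ and $\log p$ are at least $\ell^5$. For $1\le m\le k\log p/\ell^8$, the sample size needed to come within a small fixed distance of the Bayes rate is $sk^2(\log p)^3/m^2$, up to powers of $\ell$. A thresholding rule attains it. The lower bound allows unlimited computing time and uses no complexity assumption. It holds even for a family of block covariance matrices that can be learned from $O(k\log p)$ observations when these can be stored. The proof also gives an unconditional gap between the statistical and the limited-memory sample sizes for one-pass sparse principal component detection in ultra-high dimension.

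*Key words and phrases:* Classification, limited memory, sample complexity, sparse principal components, thresholding, unequal covariance matrices.

## 1. Introduction

Suppose that a vector $x$ comes from $N_p(\mu_1,\Sigma_1)$ or $N_p(\mu_2,\Sigma_2)$ with equal probabilities, and that $n$ training observations from each class are available. Li and Shao (2015) showed that quadratic discriminant analysis (QDA) with thresholded estimators approaches the Bayes rate when $\delta=\mu_2-\mu_1$, $\Sigma_1$, $\Sigma_2$ and $\Delta=\Sigma_2-\Sigma_1$ are sparse. Their theory allows $\log p$ to be a power of $n$. Jiang, Wang and Leng (2018) and Cai and Zhang (2021) placed the sparsity on the coefficients of the Bayes rule instead, and the latter obtained nearly minimax rates. These procedures work with the whole data matrix or with all sample covariances. Li and Shao closed their simulation study by asking for computational short cuts that would make larger $p$ manageable.

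We study this question for memory. Two issues arise. One is how many extra observations compensate for a smaller memory. The other is whether thresholding covariances one at a time is the right approach at all. When $\Delta$ consists of dense blocks, as for modules of co-expressed genes, a search over sets of variables can need far fewer observations than thresholding. An ingenious summary of the data might preserve this advantage.

Memory lower bounds are known for sparse regression (Steinhardt and Duchi (2015)) and for some agnostic classification problems (Brown, Bun and Smith (2022)). Two results are closest to ours. Dagan and Shamir (2018), extending Shamir (2014), found the trade-off between memory and sample size for detecting one correlated pair. For normal data they need a correlation below about $p^{-3}$, so that $n$ is far larger than $p$. Garg et al. (2026) proved that detecting a $q$-sparse principal component in a bounded number of passes requires the product of memory and sample size to be at least of order $p^{0.99}/q$. This is no restriction once one bit per variable is available. The preprint arXiv:2612.42591 gives related one-pass memory bounds for sparse non-Gaussian component analysis, with the sample size below a power of the sparsity.

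We settle both issues for one-pass rules in ultra-high dimension. In the notation and under the conditions of the abstract, the required sample size is
$$N=s\log p\,\Big(\frac{k\log p}{m}\Big)^2\tag{1.1}$$
up to powers of $\ell$. The powers of $\log p$ are exact, which matters because $\log p$ may be a power of $n$. Block structure is of no help below about $k\log p$ bits per variable. Just above that memory, it reduces the sample size by a factor of about $s/k$.

The lower bound rests on a comparison theorem. As far as polynomials of moderate degree in each variable are concerned, any summary of the data is dominated by summaries that treat the variables separately. We then show that truncating the likelihood ratio to such a polynomial is harmless in $L_1$, and follow the truncation along the data stream. Low-degree truncation is familiar from Hopkins (2018), where it serves to predict computational hardness. Our decomposition into nearly independent pieces is in the spirit of Trevisan, Tulsiani and Vadhan (2009) and Bapst and Coja-Oghlan (2016). We also use the idea of approximating zonoids by sampling, as in Bourgain, Lindenstrauss and Milman (1989).

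Section 2 gives the conditions, an example and two general lemmas. Section 3 describes the rule and states the main results. All proofs are in the Appendix.

## 2. Preliminary Results

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and TV for total variation distance. A prime denotes transposition without conjugation. Limits are taken as $p\to\infty$, and $C$ denotes constants that may change from line to line.

Variable $j$ is *active* if $\delta_j\ne0$, or $\Delta_{jj}\ne0$, or row $j$ of $\Sigma_1$ or $\Sigma_2$ has a nonzero off-diagonal element. Fix $\kappa\ge2$, and let $\Theta(k,s)$ be the set of parameters such that

(C1) the components of $\mu_1,\mu_2$ lie in $[-\kappa,\kappa]$, and the eigenvalues of $\Sigma_1,\Sigma_2$ lie in $[1/\kappa,\kappa]$;

(S1) at most $k$ variables are active;

(S2) each of $\Sigma_1,\Sigma_2$ has at most $s$ nonzero off-diagonal elements.

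With $\ell=\log(k\log p)$, our condition on the dimensions is

(C2) $k\le s\le k^2$ and $\ell^5\le\min(s,\log p)$.

It holds for large $p$ when $k\le s\le k^2$ and $\log p$ is any fixed positive power of $k$.

A *one-pass rule with $m$ bits per variable* has states $W_t\in\{0,1\}^M$, where $M=mp$. It starts from a fixed state and updates by
$$W_t=f_t(W_{t-1},x_{1t},x_{2t},\xi),\qquad t=1,\dots,n.$$
Here $x_{1t},x_{2t}$ are the $t$th training observations of the two classes, $\xi$ is an independent random seed that is not charged to memory, and the $f_t$ are arbitrary measurable maps. The class assigned to $x$ is a function of $(W_n,\xi,x)$. Let $R$ be the unconditional misclassification rate and $R_B$ the Bayes rate. Define $n^*(m,\epsilon)$ as the least $n$ for which some such rule has $R-R_B\le\epsilon$ throughout $\Theta(k,s)$.

The following *block family* shows what can be done with stored data. Let $\theta$ be the small absolute constant of Theorem 2 below, and set
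$$q=\max(2,\lfloor s/k\rfloor),\qquad r=\lfloor k/q\rfloor,\qquad \rho=\theta/\sqrt{kq}.\tag{2.1}$$
Take $\mu_1=\mu_2=0$ and $\Sigma_1=I$. There are $r$ unknown disjoint blocks of $q$ variables. We put $\Delta_{ij}=\rho$ if $i\ne j$ lie in the same block, and $\Delta_{ij}=0$ otherwise. This family lies in $\Theta(k,s)$ and has $\|\Delta\|_F^2\ge\theta^2/4$. The Bhattacharyya bound therefore gives $R_B\le1/2-2\epsilon_0$ for an absolute constant $\epsilon_0>0$.

**Proposition 1.** *Under* (C2), *there is a one-pass rule with $n\le Ck\log p$ and $m\le C\ell k\log p$ such that $R-R_B\to0$ uniformly over the block family.*

The rule is an exhaustive search of the kind studied by Amini and Wainwright (2009).

Our first lemma splits an arbitrary distribution into pieces on which averages are strongly concentrated.

**Lemma 1.** *Let $Y_1,\dots,Y_p$ be defined on a finite probability space, with values in a finite set $\mathcal Y$. Let $0<\eta<1$ and $L\ge1$. The space can be partitioned into a remainder of probability at most $e^{-L}$ and at most $\lceil L|\mathcal Y|^{L/\eta^2}\rceil$ cells. Each cell $c$ has laws $\nu_1,\dots,\nu_p$ on $\mathcal Y$ such that, for all $g_i:\mathcal Y\to[0,1]$,*
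$$P\Big(\frac1p\sum_i\{g_i(Y_i)-\nu_ig_i\}>\eta\ \Big|\ c\Big)\le e^{-L}.\tag{2.2}$$

Taking indicators for the $g_i$ shows that, for every event $E\subset c$,
$$\frac1p\sum_i\mathrm{TV}\{\mathrm{law}(Y_i\mid E),\nu_i\}\le\eta+\frac{e^{-L}}{P(E\mid c)}.\tag{2.3}$$

The second lemma bounds the effect of a small Gaussian shift on a channel that transmits little information. Let $\varphi_\Gamma$ be the centered normal density with covariance $\Gamma$, continued analytically to complex symmetric $\Gamma$ with positive definite real part. Let $Q_v\ge0$ be finitely many functions on $\mathbb R^a$ with $\sum_vQ_v\le1$, and let $\pi_v>0$ satisfy $\sum_v\pi_v\le1$. For a complex matrix $G$ with $a$ rows and a complex number $\gamma$, put
$$\widetilde Q_v(y)=\int Q_v(x)\,\varphi_{(1+\gamma)I-GG'}(x-Gy)\,dx .$$
Expectations and $L_r$ norms in the lemma refer to standard normal arguments.

**Lemma 2.** *There are absolute constants $c_0,C>0$ such that the following hold when $\|G\|\le\beta$, $|\gamma|\le c_0/\sqrt a$, $1\le r\le c_0/\beta^2$ and $h\ge0$.*

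(i) *If $\sum_vEQ_v^2/\pi_v\le e^h$, then $\big\|\sum_v|\widetilde Q_v|\big\|_r\le Ce^{C\beta^2h}$.*

(ii) *If $G,\gamma$ are real and $Q_v\le e^h\pi_v$, then $\big\|\sum_v\widetilde Q_v^2/(\pi_v+EQ_v)\big\|_r\le Ce^{C\beta^2h}$.*

## 3. Sparse QDA with Limited Memory

Our rule marks a set of variables and then applies the classical QDA to them. Each step uses fresh observations, and numbers are stored with $O(\ell)$ bits. Let $\gamma>0$ be a small constant.

First, estimate every $\delta_j$ and $\Delta_{jj}$ to accuracy $\gamma/(4\sqrt k)$. Mark $j$ if either estimate exceeds $\gamma/(2\sqrt k)$ in absolute value.

Next, consider each class and each level $a=2^h\gamma/\sqrt s\le\kappa$, $h=0,1,\dots$. Put
$$d_a=\frac{\gamma^2}{\ell ka^2},\qquad \alpha_a=\min\Big(1,\frac{2\ell}{d_a}\Big).$$
Skip the level if $d_a>k$. Otherwise select each variable independently with probability $\alpha_a$, and proceed in two stages.

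1. Estimate all covariances between selected variables to accuracy $a/4$. To do so, split these variables into groups and store raw observations for two groups at a time. A variable that occurs in an estimate of absolute value above $a/2$ is an *anchor*.
2. Estimate the covariances between the anchors and all other variables to the same accuracy, using running sums. Mark every variable that occurs in an estimate of absolute value above $a/2$.

Finally, fit the classical QDA to the marked variables with $Ck^2/\gamma^2$ further observations.

**Theorem 1.** *Assume* (C2) *and $m\ge1$, and fix $\epsilon>0$. For suitable $\gamma$ and large $p$, this rule shows that*
$$n^*(m,\epsilon)\le C(\epsilon,\kappa)\,\ell^7\,s\log p\,\Big(1+\frac{k\log p}{m}\Big)^2 .$$

The converse comes from a result on an arbitrary hidden covariance pattern. Let $A$ be a known symmetric $q\times q$ matrix. Under $P_0$, a single stream of $n$ observations is drawn from $N_p(0,I)$. Under $P_A$, a uniformly random sequence $S=(i_1,\dots,i_q)$ of distinct variables is drawn once, and $A$ is added to the covariance matrix in these positions.

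**Theorem 2.** *There are absolute constants $\theta>0$ and $p_0$ with the following property. Let $p\ge p_0$, $\rho>0$, $\tau=\rho^{-2}\log p$ and $\lambda=\log(n+\tau)$. Suppose that*
$$\max_{i,j}|A_{ij}|\le\rho\le\min\Big(\frac\theta q,\frac1{\lambda^2}\Big),\qquad \max_j|A_{jj}|\le\frac1{\sqrt{n\lambda}},\qquad \lambda^4\le\log p .$$
*For a one-pass algorithm with $m\ge1$ bits per variable, put*
$$f=\frac1\tau+\lambda^{14}\Big(1+\frac n\tau\Big)\Big(\frac{qm}\tau\Big)^2 .$$

(i) *The laws of $(W_n,\xi)$ under $P_A$ and $P_0$ are within $f$ in total variation.*

(ii) *Any list of at most $\sqrt p$ variables computed from $(W_n,\xi)$ meets $S$ with $P_A$-probability at most $f$.*

**Theorem 3.** *Assume* (C2) *and $1\le m\le k\log p/\ell^8$, and let $N$ be given by* (1.1).

(i) *If $n\le N/\ell^{15}$, then every one-pass rule with $m$ bits per variable has misclassification rate at least $1/2-o(1)$ on average over the block family.*

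(ii) *For fixed $0<\epsilon\le\epsilon_0$ and large $p$,*
$$N/\ell^{15}\le n^*(m,\epsilon)\le C(\epsilon,\kappa)\,\ell^7N .$$

(1) *A jump in the sample size.*

On the block family, $s\log p$ observations give nothing better than random guessing when $m\le k\log p/\ell^8$. By Proposition 1, $Ck\log p$ observations give the Bayes rate when $m\ge C\ell k\log p$. Thus a change in memory by a power of $\ell$ changes the sample size by a factor of order at least $s/k$, which can be as large as $k$. To use the block structure at all, a rule needs nearly enough memory to hold a complete training sample for Proposition 1.

(2) *Sparse principal components.*

Take $A=(\theta/q)vv'$ with $v\in\{-1,1\}^q$ and $\rho=\theta/q$. This is the usual spiked covariance model. Suppose that $\lambda^4\le\log p$, $q\ge\lambda^2$ and $n\le q^2/\lambda$. Theorem 2 shows that no one-pass test with $m\le q\log p/\lambda^8$ is asymptotically better than guessing. On the other hand, $Cq\log p$ observations suffice for detection (Berthet and Rigollet (2013a)), and they occupy $O(\lambda q\log p)$ bits per variable. Hence the necessary memory is $pq\log p$, up to powers of $\lambda$, throughout the range $Cq\log p\le n\le q^2/\lambda$. The corresponding gap between $q$ and $q^2$ for running time is known under the planted clique hypothesis (Berthet and Rigollet (2013b)).

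(3) *Scope.*

The lower bounds apply to any parameter space that contains the block family. They concern one pass and dimensions that grow faster than every power of $n$. The bounds of Dagan and Shamir (2018) and Garg et al. (2026) allow several passes and smaller dimensions, and ours do not contain them. We have not optimized the powers of $\ell$ and $\lambda$.

## Appendix: Proofs

### A.1. Proof of Lemma 1

Start with an event $c$ of positive probability and uniform laws $\nu_i$. If (2.2) fails for some $(g_i)$, replace $c$ by the subevent in (2.2), and replace $\nu_i$ by the law proportional to $\nu_ie^{4\eta g_i}$. By Hoeffding's lemma, $p^{-1}\sum_i\log\nu_i(Y_i)$ increases on the new event by at least $4\eta^2-2\eta^2$. This quantity starts at $-\log|\mathcal Y|$ and is never positive. So the procedure stops within $\log|\mathcal Y|/(2\eta^2)$ steps, at a cell that holds a fraction at least $|\mathcal Y|^{-L/\eta^2}$ of the initial event. Remove this cell and repeat on what is left. ∎

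### A.2. Proof of Lemma 2

Let $T_\beta$ multiply Hermite polynomials of degree $j$ by $\beta^j$. We use two facts about standard normal measure. Nelson (1973) proved that $\|T_\beta g\|_r\le\|g\|_{1+(r-1)\beta^2}$ for $r\ge1$ and $0\le\beta\le1$. Maurey (1991) proved that $E\exp\{\mathrm{dist}(y,E_*)^2/4\}\le1/P(E_*)$ for every measurable set $E_*$.

Let $F$ be the function whose norm is to be bounded. In each case we find $H$ such that, for all $y$ and $y_*$,
$$F(y)\le Ce^{C\beta^2\|y-y_*\|^2}H(y_*),\qquad \|H\|_2\le Ce^{C\beta^2h}.\tag{A.1}$$
The set $E_*=\{H\le2\|H\|_2\}$ has probability at least $3/4$. Minimizing over $y_*\in E_*$ and applying Maurey's inequality then proves the lemma. Put $\varepsilon=2\beta^2$.

(i) Define
$$\widetilde Q_v(u,y)=\int Q_v(x)\varphi_{I/2-GG'}(x-u-Gy)\,dx,\qquad H(y)^2=\int\Big\{\sum_v|\widetilde Q_v(u,y)|\Big\}^2\varphi_{I/2}(u)\,du .$$
By convolution,
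$$\widetilde Q_v(y)=\int\varphi_{(1/2+\gamma)I}\{u-G(y-y_*)\}\,\widetilde Q_v(u,y_*)\,du .$$
A Gaussian integral gives, for complex $w$,
$$\int\frac{|\varphi_{(1/2+\gamma)I}(u-w)|^2}{\varphi_{I/2}(u)}\,du\le(1-4|\gamma|^2)^{-a/2}e^{C\|w\|^2}.$$
The first part of (A.1) follows from the Cauchy–Schwarz inequality.

Fix $u$ and let $g_v=Q_v(u+\cdot/\sqrt2)$. The map $g_v\mapsto\widetilde Q_v(u,\cdot)$ acts on Hermite coefficients of degree $j$ as $(\sqrt2G')^{\otimes j}$, as one checks on the generating function $\exp(w'x-w'w/2)$. Hence, with $\vartheta=2\varepsilon/(1+\varepsilon)$,
$$\|\widetilde Q_v(u,\cdot)\|_2\le\|T_{\sqrt\varepsilon}\,g_v\|_2\le\|g_v\|_{1+\varepsilon}\le\|g_v\|_1^{1-\vartheta}\|g_v\|_2^{\vartheta}.$$
By Hölder's inequality, the sum over $v$ is at most $Z(u)^{\vartheta/2}$, where $Z(u)=\sum_v\|g_v\|_2^2/\pi_v$. Since $\int Z\varphi_{I/2}\le e^h$, Jensen's inequality gives $\|H\|_2\le e^{\varepsilon h}$.

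(ii) Let $\bar\pi_v=\pi_v+EQ_v$, and let $\widetilde Q_v^0$ be $\widetilde Q_v$ with $\gamma=0$. Then
$$F(y)\le\Big\{\sum_v\frac{\widetilde Q_v(y)^4}{\widetilde Q^0_v(y_*)^3}\Big\}^{1/2}H(y_*),\qquad H^2=\sum_v\frac{(\widetilde Q_v^0)^3}{\bar\pi_v^2}.$$
By data processing, the first sum is at most the fourth moment of the likelihood ratio of $N(Gy,(1+\gamma)I-GG')$ to $N(Gy_*,I-GG')$. That moment is at most $\exp\{C(a\gamma^2+\beta^2\|y-y_*\|^2)\}$. Also $\|\widetilde Q_v^0\|_3\le\|Q_v\|_{1+\varepsilon}\le e^{\varepsilon h}\bar\pi_v$, so $EH^2\le2e^{3\varepsilon h}$. ∎

### A.3. Preparations for Theorem 2

We may fix the seed. We may also assume that $p=qd$, that the variables form groups $G_1,\dots,G_q$ of size $d$, and that the $i_j$ are independent and uniform on $G_j$. Indeed, the uniform law of $S$ is a mixture of such laws, and the fewer than $q$ leftover variables can be included in the seed. We write $\mathrm{av}$ for an average over positions.

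Note that $\lambda\to\infty$, that $n,q,\tau\le e^\lambda$, and that $e^{O(\lambda^2)}=p^{o(1)}$. With a small absolute constant $c_1$, set
$$J=\lfloor\lambda^{-3/2}\log p\rfloor,\qquad K=c_1J/\rho^2,\qquad K_0=K/(20\lambda^2),\qquad\eta=p^{-0.01}.$$
Then $J/\lambda^2\to\infty$, $e^{O(J\lambda)}=p^{o(1)}$ and $K_0\asymp\tau\lambda^{-7/2}$. We assume that $qm\le K_0$, since otherwise $f>1$.

**Likelihood ratios.** Let $\Lambda^{(t)}$ be the density of $N_q(0,I+A)$ relative to $N_q(0,I)$ at observation $t$. Its second moment $\det(I-A^2)^{-1/2}$ is bounded. Regard $\Lambda_t=\Lambda^{(1)}\cdots\Lambda^{(t)}$ as a function of $q$ columns $x_j\in\mathbb R^t$. Let $\Pi$ be the projection onto Hermite degree at most $J$ *in each column*, and put
$$\Lambda_t^+=\Pi\Lambda_t,\qquad \Lambda_t^-=(\Pi\Lambda_{t-1})\Lambda^{(t)}.$$

**Binning.** Divide $\mathbb R$ into $B$ intervals of equal normal probability, where $B\asymp e^{10\lambda}$ is a power of two. As a function of one coordinate, $\Lambda^{(t)}$ has at most two monotone pieces. So averaging $\min(\Lambda^{(t)},u)$ over the bins of one coordinate changes it by at most $2u/B$ in $L_1$. Averaging $\Lambda^{(t)}$ over all bins therefore changes it by at most $2qu/B+C/u$, which is $C\sqrt{q/B}$ for the best $u$.

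At a total variation cost of $Ce^{-3\lambda}$, we replace all $n$ likelihood ratios by these averages. The positions within the bins are then independent noise under both hypotheses, and can be included in the seed. Thus the algorithm sees only bins. Under $P_0$, the binned columns $X_i\in[B]^t$ are independent and uniform. From now on a function of normal data is replaced by its bin average whenever it is evaluated at $X$.

**Information held on a variable.** Let $I=(u,v]$ be a dyadic interval of times. For each value of $(W_u,W_v)$, apply Lemma 1 with $L=\sqrt p$ to the conditional law of the columns $X_{i,I}$. Let $V_I$ record $(W_u,W_v)$ and the resulting cell, and let $\nu_i^I$ be the laws of that cell. Define
$$b_i^I=\big\lceil\log\max\{1,B^{|I|}\nu_i^I(X_{i,I})\}\big\rceil\le|I|\log B+1,\tag{A.2}$$
with $b_i^I=0$ on the remainder. For fixed laws, $E_0\exp(\sum_ib_i^I)\le(2e)^p$. Given $W_u$, there are at most $2^Me^p$ choices of the laws. As $M\ge p$,
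$$P_0\Big(\sum_ib_i^I>5M\Big)\le e^{-M}.\tag{A.3}$$

Let $\mathcal D_t$ be the partition of $(0,t]$ into dyadic intervals given by the binary expansion of $t$, and let $\mathcal D_t^-=\mathcal D_{t-1}\cup\{(t-1,t]\}$. Each has at most $2\lambda$ members. At time $t$, the *tag* $b_i$ of variable $i$ consists of the numbers $b_i^I$, $I\in\mathcal D_t\cup\mathcal D_t^-$, and a bit $b_i^*$. This bit is one if $t=n$ and $i$ is on the list in Theorem 2(ii). Tags lie in a set $\mathcal B$ with $\log|\mathcal B|\le C\lambda^2$.

Fix $\mathcal P\in\{\mathcal D_t,\mathcal D_t^-\}$, and put $h(b)=\sum_{I\in\mathcal P}b^I$. A *local system* for $\mathcal P$ consists of nonnegative kernels $Q_j(v,b\mid x)$, $j\le q$, with $x\in\mathbb R^t$ and finitely many labels $v$, such that
$$\sum_{v,b}Q_j(v,b\mid x)\le1,\qquad Q_j(v,b\mid x)\le2e^{h(b)}\pi_j(v)\tag{A.4}$$
for some probability vectors $\pi_j$. When we speak of the tags produced by $Q$, missing mass is assigned to the zero tag. For a function $g$ of $q$ columns and $q$ tags, define
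$$\|g\|_Q=\sum_{v_1,b_1,\dots,v_q,b_q}\Big|E_0\Big\{g(x,b)\prod_jQ_j(v_j,b_j\mid x_j)\Big\}\Big| .$$

Let $\mathcal H$ be the span of the functions on $[B]^t$ that depend on at most $J+1$ coordinates. It has an orthonormal basis of Walsh functions, with values $\pm1$. Multiplying these by indicators of tags gives functions $\phi_\alpha(x,b)=\psi_\alpha(x)1\{b=b_\alpha\}$, $\alpha\le D$, where $D=p^{o(1)}$. Let $\mathcal F$ be the span of the products $\prod_{j\le q}\phi_{\alpha_j}(x_j,b_j)$. It contains the bin averages of $\Lambda_t^\pm$, multiplied by any function of the tags.

### A.4. Comparison with local systems

**Lemma 3.** *Outside an event of $P_0$-probability at most $2\exp(-p^{0.01})$, the binned data up to time $t$ can be partitioned into cells on which $W_t$ is constant. Each cell $c$ has a local system $Q$ for $\mathcal P$, depending on $x$ only through its bins, such that*
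$$\mathrm{av}_S\,\big|E_0\{g(X_S,b_S)\mid c\}\big|\le(1+p^{-1/300})\|g\|_Q\qquad\text{for all }g\in\mathcal F .\tag{A.5}$$
*For standard normal inputs, the tags produced by $Q$ satisfy*
$$\sum_jEb_j^I\le7qm\ \text{ for each }I,\qquad Eb_j^*\le p^{-1/300}.\tag{A.6}$$

*Proof. Step 1: cells.* The variable $V=(V_I)_{I\in\mathcal P}$ determines $W_t$. Discard the values of $V$ that involve a remainder. Given any other value, apply Lemma 1 with $L=p^{0.01}$ to $Y_i=(X_i,b_i)$. This gives at most $\exp(p^{0.04})$ cells $c$, with laws $\nu_i^c$. Discard the remainder and the cells with $P_0(c\mid V)<\exp(-p^{0.1})$.

Let $\mu_i^c$ be the actual law of $Y_i$ given $c$. By (2.3), it is within $2\eta$ of $\nu_i^c$ in TV, on average over $i$.

Given $V$, the data in different intervals of $\mathcal P$ are independent. Applying (2.2) to one interval at a time shows that (2.2) holds for the whole columns $X_i$, with the laws $\nu_i^V=\otimes_I\nu_i^I$, tolerance $2\lambda\eta$ and probability $2\lambda e^{-\sqrt p}$. As in (2.3), the $X_i$-marginal of $\mu_i^c$ is within $3\lambda\eta$ of $\nu_i^V$ on average. On the support of $\mu_i^c$ we have $\nu_i^V(x)\le e^{h(b)}B^{-t}$. Therefore
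$$\frac1p\sum_i\sum_{x,b}\{\mu_i^c(x,b)-e^{h(b)}B^{-t}\}_+\le3\lambda\eta .\tag{A.7}$$
An average over one group $G_j$ costs a further factor $q$.

*Step 2: factorization in a cell.* Put $a_i=(\nu_i^c\phi_\alpha)_\alpha\in[-1,1]^D$ and $z_{i\alpha}=\phi_\alpha(Y_i)-a_{i\alpha}$. Let $\tilde z$ be an independent copy of $z$ given $c$. For nonempty $U\subset[q]$ and any $(\alpha_j)_{j\in U}$,
$$\mathrm{av}\Big\{E_0\Big(\prod_{j\in U}z_{i_j\alpha_j}\Big|c\Big)\Big\}^2=E\prod_{j\in U}\Big(\frac1d\sum_{i\in G_j}z_{i\alpha_j}\tilde z_{i\alpha_j}\Big).$$
Condition on $\tilde z$. By (2.2), each factor has absolute value at most $4q\eta$, except with probability $2\exp(-p^{0.01})$. Each factor is always bounded by 4. Since $q\log p=p^{o(1)}$, the right side is at most $\eta_1^{2|U|}$, where $\eta_1=\sqrt{5q\eta}$.

Write $g=\sum g_{\alpha_1\dots\alpha_q}\prod_j\phi_{\alpha_j}$, and let $\hat g$ be the multilinear form on $(\mathbb R^D)^q$ with these coefficients. Expand $\phi(Y_i)=a_i+z_i$ in each argument. The preceding bound gives
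$$\mathrm{av}_S|E_0(g\mid c)|\le\int|\hat g|\,d\sigma_1\cdots d\sigma_q,\tag{A.8}$$
where $\sigma_j$ puts mass $1/d$ at each $a_i$, $i\in G_j$, and mass $\eta_1$ at each coordinate vector of $\mathbb R^D$.

Identify $w\in\mathbb R^D$ with the function $\sum_\alpha w_\alpha\phi_\alpha$, and write $|w|_1=\sum_\alpha|w_\alpha|$. Put $\Psi_j^c(w)=\mathrm{av}_{i\in G_j}|w'a_i|$. It suffices to construct $Q_j$ such that, for all $w$,
$$\Psi_j^c(w)+\eta_1|w|_1\le(1+\eta_2)\sum_{v,b}|E_0\{w(x,b)Q_j(v,b\mid x)\}|,\qquad\eta_2=p^{-1/200+o(1)}.\tag{A.9}$$
Indeed, $\hat g$ is linear in each argument, so (A.9) can be applied to the $q$ integrals in (A.8) in turn. This yields (A.5).

*Step 3: pooling similar cells.* Sample $\lceil CD/\eta^2\rceil$ of the vectors $a_i$, $i\in G_j$, with replacement, and round their coordinates to multiples of $\eta/2$. By symmetrization and contraction, some such sample approximates $\Psi_j^c(w)$ within $\eta|w|_1$ for all $w$. Call the list of these samples, for $j\le q$, the *type* of $c$. There are at most $\exp(p^{0.03})$ types.

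Let $\omega$ be the union of all retained cells of one type, over all values of $V$. Discard it if $P_0(\omega)<\exp(-p^{0.1})$. The total probability discarded so far is at most $2\exp(-p^{0.01})$.

For a retained $\omega$, use labels $v=(\tilde c,i)$ with $\tilde c\subset\omega$ and $i\in G_j$. Set
$$\pi(v)=\frac{P_0(\tilde c\mid\omega)}d,\qquad \bar\mu(x)=B^t\sum_{v,b}\pi(v)\mu_i^{\tilde c}(x,b).$$
Thus $\bar\mu$ is the density, given $\omega$, of a randomly chosen column in $G_j$. The law of $X$ given $\omega$ has relative entropy at most $p^{0.1}$ from a product law. Superadditivity of relative entropy and Pinsker's inequality give $E_0|\bar\mu-1|\le\eta$. Define
$$Q^0(v,b\mid x)=\pi(v)\,\frac{\min\{B^t\mu_i^{\tilde c}(x,b),e^{h(b)}\}}{\max\{1,\bar\mu(x)\}} .$$
By (A.7), the minimum and the denominator together remove mass at most $Cq\lambda\eta$ from the joint law $\pi(v)\mu_i^{\tilde c}(x,b)$. Cells of the same type have seminorms within $2\eta|w|_1$ of each other, and $\sup|w(x,b)|\le|w|_1$. Hence, for every $c\subset\omega$,
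$$\Psi_j^c(w)\le\sum_{v,b}|E_0(wQ^0)|+Cq\lambda\eta|w|_1 .$$

*Step 4: absorbing the errors.* On new labels $(\alpha,\pm)$, put
$$Q^1((\alpha,\pm),b\mid x)=1\{b=b_\alpha\}\,\frac{1\pm\psi_\alpha(x)}{2D}.$$
Orthonormality gives $\sum_{v,b}|E_0(wQ^1)|\ge|w|_1/D$. Take
$$\eta_2=D(\eta_1+Cq\lambda\eta),\qquad Q_j=\frac{Q^0+\eta_2Q^1}{1+\eta_2}.$$
Then (A.4) and (A.9) hold.

Finally, the mass that $Q^0$ gives to a tag is at most the probability of that tag for a random variable in $G_j$, given $\omega$. By (A.3), $E_0(\sum_ib_i^I\mid\omega)\le6M$, and always $\sum_ib_i^*\le\sqrt p$. The contribution of $Q^1$ to the expectations in (A.6) is at most $\eta_2p^{o(1)}$. This proves (A.6). ∎

### A.5. Truncation in a local system

**Lemma 4.** *Let $\chi$ be the indicator of $\sum_jh(b_j)-\max_jh(b_j)\le2K$. If $\theta$ and $c_1$ are small enough, every local system satisfies*
$$\|\chi(\Lambda_t^\pm-\Lambda_t)\|_Q\le e^{-J/2}.$$

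*Proof.* The claim for $\Lambda_t^-$ follows from the claim for $\Lambda_{t-1}^+$ by conditioning on observation $t$, because (A.4) holds for each value of that observation. The proof uses only (A.4), so we treat $\Lambda_t^+$.

*Step 1: a contour integral.* For $\zeta\in\mathbb C^q$ with $|\zeta_j|\le3$, let $\Lambda_\zeta$ be $\Lambda_t$ with $A_{ij}$ replaced by $\zeta_i\zeta_jA_{ij}$. Its Hermite component of degrees $(n_1,\dots,n_q)$ is that of $\Lambda_t$ times $\prod_j\zeta_j^{n_j}$. Inclusion–exclusion and Cauchy's formula give
$$\Pi\Lambda_t-\Lambda_t=\sum_{\emptyset\ne U_0\subset[q]}(-1)^{|U_0|}\oint\Lambda_\zeta\prod_{j\in U_0}\frac{d\zeta_j}{2\pi\mathrm i\,\zeta_j^{J+1}(\zeta_j-1)},$$
where $|\zeta_j|=3$ on $U_0$ and $\zeta_j=1$ elsewhere. We show that, for such $\zeta$,
$$\|\chi\Lambda_\zeta\|_Q\le e^{J|U_0|/2}.\tag{A.10}$$
The norm in the lemma is then at most $\{1+(\sqrt e/3)^J\}^q-1\le e^{-J/2}$.

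Split the sum defining $\|\chi\Lambda_\zeta\|_Q$ according to an index $j_0$ that maximizes $h(b_j)$, and according to the tags on $U=U_0\cup\{j_0\}$. Write $u=|U|\le2|U_0|$. There are at most $q|\mathcal B|^{2|U_0|}$ parts. Within a part, we enlarge the sum to all tags on $U^c$ with $\sum_{j\notin U}h(b_j)\le2K$. It is enough to bound each part by
$$\exp\{Cu(\lambda^2+\rho^2K)\},\tag{A.11}$$
since $\rho^2K=c_1J$ and $\lambda^2=o(J)$.

*Step 2: a triangular representation.* Let $\Gamma$ be a complex symmetric matrix of order at most $q$, with entries bounded by $9\rho$. Define a strictly lower triangular matrix $T$ recursively by
$$T_{ji}=\sqrt2\Big(\Gamma_{ji}-\sum_{l<i}T_{jl}T_{il}\Big),\qquad i<j .$$
For $\theta\le1/81$, induction gives $|T_{ji}|\le27\rho$. Let the $y_j$ be independent standard normal vectors in $\mathbb R^t$. Columns with covariance $(I+\Gamma)\otimes I_t$ can be represented as
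$$x_j=\frac{y_j}{\sqrt2}+\sum_{i<j}T_{ji}y_i+\text{independent noise of variance }\ \frac12+\Gamma_{jj}-\sum_{i<j}T_{ji}^2 .\tag{A.12}$$
For complex $\Gamma$, this means that the joint density is the expectation over $y$ of the product of the conditional densities. The two sides have the same Fourier transform.

Given $y_j$, integrating $Q_j$ against its conditional density is the operation in Lemma 2. The kernel there is $Q_j(\cdot\mid(y_j+\cdot)/\sqrt2)$, with $G=\sqrt2\,T_{j\cdot}\otimes I_t$ and $\gamma=2\Gamma_{jj}$. In both uses below, the assumption on $A_{jj}$ ensures that $|\gamma|\le c_0/\sqrt t$.

*Step 3: the variables outside $U$ act as one channel.* Let $\sigma=(C_0q/u)^{1/2}$, where $C_0$ is a large absolute constant, chosen before $\theta$. Introduce independent standard normal columns $z_i$, $i\in U$. Let $x_{U^c}$ have its real covariance $I+A_{U^cU^c}$, and let $\mathrm{Cov}(x_j,z_i)=\sigma A_{ji}I_t$.

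Explicitly, add $\sigma\sum_{i\in U}A_{ji}z_i$ to (A.12) with
$$\Gamma=A_{U^cU^c}-\sigma^2A_{U^cU}A_{UU^c}.$$
The entries of this $\Gamma$ are at most $(1+C_0\theta)\rho\le2\rho$. Including the coefficients of $z$ in $G$, Lemma 2 applies to each $j\notin U$ with $\beta^2\le Cq\rho^2$ and $\gamma=2A_{jj}$.

Let $Q_*(v_*\mid z)$ be the conditional probability of the outputs $v_*=(v_j,b_j)_{j\notin U}$, restricted to $\sum_{j\notin U}h(b_j)\le2K$. Thus $Q_*=E_y\prod_j\widetilde Q_j$. Let $\bar\pi_j$ be the denominator in Lemma 2(ii) for variable $j$. It depends on $y_j$ but not on $z$, and its sum over $(v_j,b_j)$ is at most $2|\mathcal B|$. Hence
$$\pi_*(v_*)=(2|\mathcal B|)^{-q}E_y\prod_j\bar\pi_j$$
has total mass at most one. By the Cauchy–Schwarz inequality in $y$,
$$\sum_{v_*}\frac{E_zQ_*^2}{\pi_*}\le(2|\mathcal B|)^q\sum_{b_{U^c}}E_{y,z}\prod_{j\notin U}\sum_{v_j}\frac{\widetilde Q_j^2}{\bar\pi_j}.$$
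Apply Hölder's inequality with exponent $q$, and then Lemma 2(ii) conditionally on $y_j$. This is allowed because $q\beta^2\le C\theta^2\le c_0$. We obtain
$$\sum_{v_*}\frac{E_zQ_*^2}{\pi_*}\le e^{h_*},\qquad h_*=Cq(\lambda^2+\rho^2K).\tag{A.13}$$

*Step 4: the variables in $U$.* Give $x_U$ the covariance $I+\Gamma$ with $\Gamma_{ij}=\zeta_i\zeta_jA_{ij}$, and put $\mathrm{Cov}(x_U,z)=\sigma^{-1}\mathrm{diag}(\zeta_U)$, at each time. For real $\zeta_U$, make $x_U$ and $x_{U^c}$ conditionally independent given $z$. Their joint law then has density ratio $\Lambda_\zeta$. Thus $E_0(\Lambda_\zeta\prod_jQ_j)$ is the integral of $Q_*\prod_{j\in U}Q_j$ against the normal density of $(x_U,z)$. By analytic continuation, the same is true for complex $\zeta_U$.

Order $U$ by decreasing $h(b_j)$ and use (A.12) for $x_U$. Represent $z$ last, as $G_*y$ plus independent noise with covariance $I-G_*G_*'$, where
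$$G_*=\sigma^{-1}\mathrm{diag}(\zeta_U)(I/\sqrt2+T')^{-1},\qquad\|G_*\|\le6/\sigma .$$
Our part of the sum is at most
$$E_y\Big\{\sum_{v_*}|\widetilde Q_*|\ \prod_{j\in U}\sum_{v_j}|\widetilde Q_j|\Big\}.$$
Use Hölder's inequality with exponent 2 for the first factor and $2q$ for the others, followed by Lemma 2(i). By (A.13), the first factor contributes at most $C\exp(Ch_*/\sigma^2)$, which is of the form (A.11).

The $a$th variable in the order has $\beta^2\le C(a-1)\rho^2$. Also $(a-1)h(b_j)\le2K$ for that variable, because $\chi=1$. Each variable in $U$ therefore contributes at most $C\exp(C\rho^2K)$. This proves (A.11). ∎

### A.6. Proof of Theorem 2

*Step 1: good configurations.* Call a hidden variable $j$ *large* at time $t$ if $b_j^I>K_0$ for some $I\in\mathcal D_t$. Let $\chi_t$ be the indicator that

(a) at most one hidden variable is large, and

(b) $\sum_{j\le q}\sum_{I\in\mathcal D_t}\min(b_j^I,K_0)\le K$.

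If $\chi_t=1$, the condition of Lemma 4 holds for $\mathcal P=\mathcal D_t$. If $\chi_{t-1}=1$, it holds for $\mathcal P=\mathcal D_t^-$, by (A.2) and $q(\log B+1)\le K$.

We bound the probabilities that (a) and (b) fail when a local system from Lemma 3 receives columns with density ratio $\Lambda_t$. We use the inequality of Chen, Dafnis and Paouris (2015): if the covariance matrix of jointly normal vectors $x_j$ is at most $r$ times its block diagonal, then $E\prod_jg_j(x_j)\le\prod_j\{Eg_j(x_j)^r\}^{1/r}$ for $g_j\ge0$.

For a set $U$ of at most $4\lambda$ columns we may take $r=1+C/\lambda$, since $\rho\le\lambda^{-2}$. The density of $N(0,(1+A_{jj})I_t)$ relative to $N(0,I_t)$ has $L_\lambda$ norm at most $\exp(C\lambda nA_{jj}^2)\le C$. Consequently, for $0\le g_j\le1$,
$$E_0\Big(\Lambda_t\prod_{j\in U}g_j\Big)\le\prod_{j\in U}C(E_0g_j)^{1-C/\lambda}\le\prod_{j\in U}C(E_0g_j+e^{-\lambda}).\tag{A.14}$$

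By (A.6), the null probabilities of being large sum to at most $14\lambda qm/K_0$. Applying (A.14) to pairs gives
$$P\{\text{(a) fails}\}\le C(\lambda qm/K_0)^2\le C\lambda^9(qm/\tau)^2 .$$
For (b), put $Z_j=\sum_I\min(b_j^I,K_0)/(2\lambda K_0)\in[0,1]$. Their null expectations sum to at most $7qm/K_0\le7$. With $r=\lceil3\lambda\rceil$, (A.14) gives
$$E\Big(\sum_jZ_j\Big)^r\le r^r\sum_{|U|\le r}E\prod_{j\in U}Z_j\le Cr^r .$$
Failure of (b) means that $\sum_jZ_j>10\lambda\ge er$. So it has probability at most $Ce^{-3\lambda}$. The same bounds hold for the conditions at time $t-1$.

By (A.2), only intervals of length at least $(K_0-1)/\log B$ can make a variable large. The collection of such intervals in $\mathcal D_t$ changes at a set $\mathcal T$ of at most $Cn\lambda^{9/2}/\tau$ times. At other times, $\chi_t\ne\chi_{t-1}$ requires a failure of (b). Therefore
$$\big\||\chi_t-\chi_{t-1}|\Lambda_t\big\|_Q\le\varepsilon_t:=Ce^{-3\lambda}+C\lambda^9(qm/\tau)^2\,1\{t\in\mathcal T\}.\tag{A.15}$$

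*Step 2: following the stream.* Put $F_t=\chi_t\Lambda_t^+$, evaluated at the columns and tags in $S$, with $F_0=1$. Let
$$e_t=\mathrm{av}_S\,E_0\big|E_0(\Lambda_t-F_t\mid W_t)\big| .$$
The state $W_t$ is a function of $W_{t-1}$ and an independent observation. Also $\Lambda^{(t)}\ge0$ has mean one. Hence
$$e_t\le e_{t-1}+\mathrm{av}_S\,E_0\big|E_0(F_t-F_{t-1}\Lambda^{(t)}\mid W_t)\big| .$$
Write
$$F_t-F_{t-1}\Lambda^{(t)}=\chi_t(\Lambda_t^+-\chi_{t-1}\Lambda_t^-)-\chi_{t-1}(1-\chi_t)\Lambda_t^- .$$
Apply Lemma 3 to the first term with $\mathcal P=\mathcal D_t$, and to the second with $\mathcal P=\mathcal D_t^-$. In each case Lemma 4 lets us replace $\Lambda_t^\pm$ by $\Lambda_t$, and then (A.15) applies.

The discarded events are negligible. Indeed, $\|\Lambda_t^\pm\|_2\le C^n$, so the bin averages are bounded by $C^nB^{nq/2}=\exp(p^{o(1)})$. It follows that $e_t\le e_{t-1}+C(\varepsilon_t+e^{-J/2})$, and so
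$$e_n\le Ce^{-2\lambda}+C\lambda^{27/2}\,\frac n\tau\Big(\frac{qm}\tau\Big)^2 .\tag{A.16}$$

*Step 3: conclusion.* Lemma 4 gives $\|F_n\|_Q\le1+e^{-J/2}$. An event $E$ determined by $W_n$ is, apart from the discarded event, a union of cells of Lemma 3. In the binned model, therefore,
$$P_A(E)\le e_n+\mathrm{av}_SE_0(1_EF_n)\le e_n+P_0(E)+Ce^{-J/2}.$$

For (ii), let $g$ indicate that some hidden variable has $b^*=1$. For fixed $S$, it is a function of $W_n$. By Lemmas 3 and 4, (A.6), and the first inequality in (A.14),
$$P_A(g=1)\le e_n+\mathrm{av}_SE_0(gF_n)\le e_n+Cqp^{-1/400}+Ce^{-J/2}.$$
Adding the binning error and using (A.16) and $e^{-\lambda}\le1/\tau$ proves both assertions. ∎

### A.7. Proof of Theorem 1

With probability $1-o(1)$, batches of $n_a=\lceil Ca^{-2}\log p\rceil$ observations make all estimates at level $a$ accurate to $a/4$. This follows from normal and chi-square tail bounds and a union bound. Likewise, batches of $Ck\log p$ observations suffice in the first step. All observations are $O(\sqrt{\log p})$ with probability $1-o(1)$, so $O(\ell)$ bits give the required precision. On these events, only active variables become anchors or are marked.

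*The marked set is large enough.* For one class, join $i\ne j$ when their covariance is at least $a$ in absolute value. Repeatedly delete vertices of degree at most $d_a$, and call what remains the core. At most $kd_a$ edges are deleted.

Except with probability $ke^{-2\ell}$, every core vertex has a selected neighbor in the core. Then every selected core vertex becomes an anchor, and every core vertex is marked. The covariances of size in $[a,2a)$ that involve an unmarked variable therefore have sum of squares at most $8a^2kd_a=8\gamma^2/\ell$. There are $O(\ell)$ levels, and the covariances below the lowest level contribute at most $\gamma^2$. For a skipped level the core is empty, so the same bound holds.

Thus all off-diagonal elements involving unmarked variables have sum of squares at most $C\gamma^2$. The same is true of the $\delta_j$ and $\Delta_{jj}$ of unmarked variables. By (C1) and Pinsker's inequality, each class is within $C\gamma$ in TV of the product of its marked marginal and a law common to both classes. So discarding the unmarked variables raises the Bayes rate by at most $C\gamma$.

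With $Ck^2/\gamma^2$ observations, the two normal laws of at most $k$ marked variables are estimated with expected TV error at most $C\gamma$. Hence $R-R_B\le C\gamma+o(1)$.

*The cost.* We have $n_a\le Cs\log p$ and $\alpha_an_a\le C\ell^2k\log p$. With probability $1-o(1)$, at every level at most $2\alpha_ap$ variables and at most $C\alpha_ak$ active variables are selected. The rule stops with an arbitrary output if a bound on the number of selected, anchor or marked variables fails.

Stage 1 uses groups of $M/(C\ell n_a)$ variables and one batch for each pair of groups. It needs at most
$$Cn_a\Big(1+\frac{\ell\alpha_an_a}m\Big)^2\le C\ell^6s\log p\,\Big(1+\frac{k\log p}m\Big)^2$$
observations. Stage 2 needs at most $Cn_a(1+\ell\alpha_ak/m)$, and the first step at most $Ck\log p\,(1+\ell/m)$. These counts and the final $Ck^2$ obey the same bound when $m\le k\log p$. The lists and the final QDA occupy $p^{o(1)}$ bits.

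It remains to treat the final step when $k^2$ exceeds the stated sample size, which can happen if $s$ is much smaller than $k^2$. In that case we fit the QDA with thresholded covariance matrices. With $Cs\log p$ observations, estimate all means and covariances of the marked variables to accuracy $\gamma/\sqrt s$. Set to zero the off-diagonal estimates of absolute value at most $\gamma/\sqrt s$. Every true zero is then estimated by zero, so the errors in $\|\cdot\|$ and $\|\cdot\|_F$ are at most $C\gamma$, as is the TV error. This version of the final step is within the stated sample size for all $k$, $s$ and $m$, and we use it whenever $Ck^2/\gamma^2$ is not. Summing over the $O(\ell)$ levels completes the proof. ∎

### A.8. Proof of Theorem 3

Choose the blocks $S_1,\dots,S_r$ uniformly at random. We may fix the seed and the class 1 sample, whose laws do not depend on the blocks. Write $W=W_n$, and define the list
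$$\mathcal L_l=\{i:\ P(i\in S_l\mid W,S_1,\dots,S_{l-1})>2q/\sqrt p\}.$$
It has at most $\sqrt p/2$ members. Say that block $l$ is *found* if it meets $\mathcal L_l$.

Condition on the positions of all blocks other than $S_l$, and include their data in the seed. The rule becomes a one-pass algorithm on at least $p/2$ variables, with at most $2m$ bits per variable. The list $\mathcal L_l$ is a function of its final state.

By (2.1), $\tau\asymp s\log p$ and $\tau/q\asymp k\log p$. Also $\lambda\le C\ell$, so (C2) implies the conditions of Theorem 2. Block $l$ is therefore found with probability at most
$$f\le\tau^{-1}+C\ell^{14}(\ell^{-16}+\ell^{-15})=o(1).$$

Let $\Delta^{(l)}$ retain those of the first $l$ blocks that are not found. Let $P^{(l)}=N(0,I+\Delta^{(l)})$, and let $\psi_W(x)$ indicate assignment to class 2. By Pinsker's inequality,
$$E\,\mathrm{TV}\{N(0,I+\Delta),P^{(r)}\}\le Cq\rho\sqrt{rf}\le C\sqrt f .$$

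To compare $P^{(l)}$ with $P^{(l-1)}$, condition on $(W,S_1,\dots,S_{l-1})$. This fixes $\psi_W$ and $P^{(l-1)}$. Under $P^{(l-1)}$, the variables outside the earlier blocks are independent standard normal. Let $\Lambda_{S_l}$ be the likelihood ratio of block $l$ for one observation. Averaging over the conditional law of $S_l$,
$$\big|E_{S_l}(P^{(l)}-P^{(l-1)})\psi_W\big|\le\big\|E_{S_l}[1\{S_l\text{ not found}\}(\Lambda_{S_l}-1)]\big\|_2 .$$
The functions $\Lambda_S-1$ have bounded norm and are orthogonal for disjoint sets $S$. A block that is not found meets an independent conditional copy of $S_l$ with probability at most $2q^2/\sqrt p$. So the right side is at most $Cqp^{-1/4}$.

Summing over $l$ shows that the probabilities of assignment to class 2 under the two classes differ by at most $C\sqrt f+Ckp^{-1/4}=o(1)$. This proves (i). Part (ii) follows from (i), the bound $R_B\le1/2-2\epsilon_0$, and Theorem 1. ∎

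### A.9. Proof of Proposition 1

Store $Ck\log p$ observations from class 2. With probability $1-o(1)$, they estimate the variance of $q^{-1/2}\sum_{i\in U}x_i$ within $0.01\rho(q-1)$, simultaneously for all sets $U$ of size $q$. Keep the sets whose estimate is at least $1+0.95\rho(q-1)$.

Every block is kept. The true variance is at most $1+\rho(\max_l|U\cap S_l|-1)$, so every kept set has at least $0.94q$ members in one block. A maximal collection of kept sets with pairwise overlaps below $q/2$ therefore contains exactly one set for each block.

For such a set $U$, the covariance of $x_i$ with $q^{-1/2}\sum_{j\in U\setminus\{i\}}x_j$ is at least $0.44\rho\sqrt q$ if $i$ is in the corresponding block. It is at most $0.06\rho\sqrt q$ otherwise. As $\rho\sqrt q=\theta/\sqrt k$, another $Ck\log p$ observations identify all blocks with probability $1-o(1)$. The blocks determine the Bayes rule. ∎
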